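# A Short Proof of the Rényi Differential Privacy of Dirichlet Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Ponnoprat showed that one draw from a Dirichlet posterior satisfies Rényi differential privacy (RDP), with a bound expressed by the trigamma function. We prove this theorem in a few lines, with the same constant and the same range of orders. The idea is to let the order vary. The log-moment of the likelihood ratio vanishes at orders 0 and 1, and it becomes concave when a parabola with the same zeros is subtracted. That parabola gives the privacy guarantee. As a separate application, the same comparison determines the best possible coefficient of the squared $\ell^2$-sensitivity.

## 1 Introduction

A Bayesian analysis of categorical data often ends with a draw from $\mathrm{Dir}(\mathbf x+\boldsymbol\alpha)$, where $\mathbf x$ summarizes the data and $\boldsymbol\alpha$ encodes the prior. Since the draw is random, it conceals part of each individual's contribution to $\mathbf x$.

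Ponnoprat [Pon21, Theorem 2] quantified this protection in the framework of Rényi differential privacy [Mir17]. The proof fixes an order $\lambda$, breaks the Rényi divergence into differences of log-gamma values, and estimates them by Taylor's theorem. The pieces then add up to a bound of the form $\lambda K/2$, which is also the form of the Gaussian mechanism's guarantee. Can one see this form directly, without taking the divergence apart? We show that one concavity argument suffices.

### 1.1 Overview of our results

**§3.2 Privacy.** We give a short proof of Ponnoprat's theorem at full strength (Theorem 1). Apart from calculus, it uses only the normalizing constant of the Dirichlet density and the fact that the trigamma function is positive and decreasing.

**§3.3 Optimality.** By comparing with a log-gamma function as well as a parabola, we find the optimal coefficient (Theorem 3). This is a supplement, and the proof of Theorem 1 does not depend on it.

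### 1.2 Notations

Bold letters denote vectors in $\mathbb R^d$, with $d\ge2$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. The index $i$ runs from $1$ to $d$. The subscript $0$ denotes the sum of the coordinates, as in $u_0:=\sum_i u_i$. For a prior parameter $\boldsymbol\alpha$, we put $\alpha_m:=\min_i\alpha_i$.

## 2 Background and related work

### 2.1 Privacy model

**Definition 2.1** (Rényi differential privacy [Mir17]). For $\lambda>1$, the Rényi divergence between positive densities $P$ and $Q$ is

$$
D_\lambda(P\|Q):=\frac1{\lambda-1}\log\int P^\lambda Q^{1-\lambda}.
$$

A mechanism is *$(\lambda,\varepsilon)$-RDP* if $D_\lambda(P\|Q)\le\varepsilon$ whenever $P$ and $Q$ are its output densities on two neighboring datasets.

### 2.2 Dirichlet distribution

For $\mathbf u\in\mathbb R^d_{>0}$, the distribution $\mathrm{Dir}(\mathbf u)$ has density $\prod_i y_i^{u_i-1}/B(\mathbf u)$ on the open probability simplex, where [DLMF, §5.14]

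$$
B(\mathbf u):=\int\prod_i y_i^{u_i-1}\,dy_1\cdots dy_{d-1}=\frac{\prod_i\Gamma(u_i)}{\Gamma(u_0)}. \tag{1}
$$

### 2.3 Trigamma function

For $s>0$, the trigamma function is [DLMF, §5.15]

$$
\psi'(s):=(\log\Gamma)''(s)=\sum_{k\ge0}\frac1{(s+k)^2}.
$$

The series shows that $\psi'$ is positive and decreasing. It also shows that $\psi'$ is convex and tends to $0$ at infinity, which we need only for Theorem 3.

### 2.4 Related work

The closest work is [Pon21]. A later version [Pon23] applies the mechanism to KL divergence minimization. Our theorem numbers and descriptions of the earlier proof refer to [Pon21].

The formula for the Rényi divergence within an exponential family, of which (4) below is an instance, is well known [NN11, GSC17]. Geumlek, Song and Chaudhuri [GSC17] also computed the Hessian of the Dirichlet log-partition function. For categorical counts, they used the convexity of $\psi'$ to reduce the worst case to finitely many boundary pairs. Their general Hessian bound, as quoted in [Pon21, (6)], has the factor $\lambda$ where Theorem 1 has $\lambda/2$. RDP bounds under local smoothness of the log-partition function appear in [WBK18, Appendix I].

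Zhou and Liu [ZL26] express the divergence between neighboring posteriors through two exponential moments, which they evaluate for Dirichlet posteriors with categorical counts. They also obtain a bound $\lambda\sigma^2/2$ for sub-Gaussian log-likelihood ratios. That hypothesis fails for distinct Dirichlet distributions, whose log-likelihood ratio has infinite exponential moments of some orders.

Our tools are classical. Bounding a log-moment through its second derivative is the usual proof of Hoeffding's lemma [Hoe63], and our concavity step is the chord inequality for smooth functions (cf. [Nes04, Theorem 2.1.5]). In the privacy literature, [LCZ26] combine the two zeros of a log-moment with a curvature bound in their study of max-information, and [WTR26] use averages along the same segment of natural parameters that we use. Our contribution is the use of these tools to shorten the proof of Theorem 1, together with Theorem 3, for which we know no earlier source.

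## 3 Main privacy results

### 3.1 Problem formulation

The setting is that of [Pon21]. Each dataset determines a statistic $\mathbf x\in\mathbb R^d_{\ge0}$. There are constants $\Delta_2,\Delta_\infty>0$ such that the statistics of neighboring datasets always satisfy

$$
\|\mathbf x-\mathbf x'\|_2\le\Delta_2,\qquad \|\mathbf x-\mathbf x'\|_\infty\le\Delta_\infty. \tag{2}
$$

The coordinates need not be integers, and the totals $x_0$ and $x_0'$ may differ.

### 3.2 Rényi differential privacy

**Theorem 1** ([Pon21, Theorem 2]). *Let $\boldsymbol\alpha\in\mathbb R^d_{>0}$ and $1<\lambda<1+\alpha_m/\Delta_\infty$. Under (2), releasing one sample of $\mathrm{Dir}(\mathbf x+\boldsymbol\alpha)$ is $(\lambda,\varepsilon)$-RDP with*

$$
\varepsilon=\tfrac12\lambda\Delta_2^2\,\psi'\big(\alpha_m-(\lambda-1)\Delta_\infty\big). \tag{3}
$$

**Proof.** Let $P$ and $Q$ be the densities of $\mathrm{Dir}(\mathbf x+\boldsymbol\alpha)$ and $\mathrm{Dir}(\mathbf x'+\boldsymbol\alpha)$, where $\mathbf x,\mathbf x'$ satisfy (2). Put

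$$
\mathbf v:=\mathbf x-\mathbf x',\qquad \mathbf u(t):=\boldsymbol\alpha+\mathbf x'+t\mathbf v,\qquad c:=\alpha_m-(\lambda-1)\Delta_\infty>0.
$$

All coordinates of $\mathbf u(0)=\boldsymbol\alpha+\mathbf x'$ and of $\mathbf u(\lambda)=\boldsymbol\alpha+\mathbf x+(\lambda-1)\mathbf v$ are at least $c$, so the same holds on the segment between them. For $t\in[0,\lambda]$, the integral in (1) therefore gives

$$
F(t):=\log\int P^tQ^{1-t}=\log B(\mathbf u(t))-t\log B(\mathbf u(1))-(1-t)\log B(\mathbf u(0)). \tag{4}
$$

The last two terms are affine in $t$. Since $\psi'$ is positive and decreasing, the product in (1) gives

$$
F''(t)=\sum_i v_i^2\,\psi'(u_i(t))-v_0^2\,\psi'(u_0(t))\le\Delta_2^2\,\psi'(c)=:K. \tag{5}
$$

Thus $h(t):=F(t)-\frac K2t(t-1)$ is concave on $[0,\lambda]$. It vanishes at $0$ and $1$, so $h(\lambda)\le0$. Hence $D_\lambda(P\|Q)=F(\lambda)/(\lambda-1)\le\lambda K/2$, which is (3). ∎

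**Comparison with the earlier proof.** The argument in [Pon21, Appendix A] splits $F(\lambda)$ into two log-gamma differences for each coordinate and expands both with Lagrange remainders. It cancels the digamma terms, locates the intermediate points by cases on the sign of $x_i-x_i'$, and recombines the remainders. It then repeats both expansions for the total $u_0$, to find the sign of that contribution.

None of these steps is needed above. The two zeros of $F$ express only that $P$ and $Q$ integrate to one, and they take the place of all first-derivative computations. The contribution of the total is visibly nonpositive in (5).

The proof also explains the Gaussian form of (3). The parabola $\frac K2t(t-1)$ is exactly $\log\int P^tQ^{1-t}$ for two unit-variance Gaussians whose means differ by $\sqrt K$.

Applying Theorem 1 to the statistic $r\mathbf x$, whose sensitivities are $r\Delta_2$ and $r\Delta_\infty$, recovers the guarantee for rescaled data.

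**Corollary 2** ([Pon21, Corollary 3]). *Let $\boldsymbol\alpha\in\mathbb R^d_{>0}$, $r>0$ and $1<\lambda<1+\alpha_m/(r\Delta_\infty)$. Under (2), releasing one sample of $\mathrm{Dir}(r\mathbf x+\boldsymbol\alpha)$ is $(\lambda,\varepsilon)$-RDP with*

$$
\varepsilon=\tfrac12\lambda r^2\Delta_2^2\,\psi'\big(\alpha_m-(\lambda-1)r\Delta_\infty\big).
$$

### 3.3 The optimal coefficient

In (5) we bounded $F''$ by a constant, although a coordinate of $\mathbf u(t)$ can reach $c$ only at $t=\lambda$. Keeping the dependence on $t$ gives the exact coefficient.

**Theorem 3.** *Let $\boldsymbol\alpha$ and $\lambda$ be as in Theorem 1, write $a:=\alpha_m$ and $\Delta:=\Delta_\infty$, and define*

$$
C:=\max\left\{\frac\lambda2\psi'(a),\ \ \frac1{\Delta^2}\left(\log\frac{\Gamma(a+\Delta)}{\Gamma(a)}+\frac1{\lambda-1}\log\frac{\Gamma(a-(\lambda-1)\Delta)}{\Gamma(a)}\right)\right\}.
$$

*Then*

$$
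\sup_{\substack{\mathbf x,\mathbf x'\in\mathbb R^d_{\ge0}\\ 0<\|\mathbf x-\mathbf x'\|_\infty\le\Delta}}
\frac{D_\lambda\big(\mathrm{Dir}(\mathbf x+\boldsymbol\alpha)\,\|\,\mathrm{Dir}(\mathbf x'+\boldsymbol\alpha)\big)}{\|\mathbf x-\mathbf x'\|_2^2}=C. \tag{6}
$$

*In particular, under (2), the sampling is $(\lambda,C\Delta_2^2)$-RDP.*

We prove Theorem 3 in Appendix A.

**Example.** Consider the histogram example of [Pon21], where $\Delta_2^2=2$, $\Delta_\infty=1$, and the target is $(2,1)$-RDP. Theorem 1 requires $\psi'(\alpha_m-1)\le\frac12$, which first holds at $\alpha_m\approx3.46$. Theorem 3 requires only

$$
\max\Big\{\psi'(\alpha_m),\ \log\frac{\alpha_m}{\alpha_m-1}\Big\}\le\frac12 .
$$

This holds at $\alpha_m=2.55$, because $\psi'(2.55)<\psi'(\frac52)=\frac{\pi^2}2-\frac{40}9<\frac12$ and $\log\frac{51}{31}<\frac12$.

## 4 Conclusion

The RDP guarantee of Dirichlet posterior sampling follows from one second derivative, taken with respect to the order, and from the fact that a concave function is nonpositive beyond two of its zeros. The same fact yields the optimal coefficient of $\Delta_2^2$.

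**Limitations.** The supremum in (6) is over all nonnegative real statistics. A particular statistic, or a particular pair $(\Delta_2,\Delta_\infty)$, may admit a smaller $\varepsilon$ than $C\Delta_2^2$. For categorical counts with a fixed sample size, the exact computations in [GSC17, ZL26] apply.

## A Proof of Theorem 3

We keep $\mathbf v$, $\mathbf u(t)$ and $F$ from the proof of Theorem 1. Applying the last step of that proof to $f-g$ shows that, for $f,g\in C^2[0,\lambda]$ vanishing at $0$ and $1$,

$$
f''\le g''\ \text{ on }[0,\lambda]\quad\Longrightarrow\quad f(\lambda)\le g(\lambda). \tag{7}
$$

For $t\in[0,\lambda]$, define $G_0(t):=\frac12\psi'(a)\,t(t-1)$ and, for $0<s\le\Delta$,

$$
G_s(t):=\frac{\log\Gamma(a+(1-t)s)-t\log\Gamma(a)-(1-t)\log\Gamma(a+s)}{s^2}.
$$

All arguments of $\Gamma$ are positive, since $a>(\lambda-1)\Delta$. For each $s\in[0,\Delta]$, the function $G_s$ vanishes at $0$ and $1$ and satisfies $G_s''(t)=\psi'(a+(1-t)s)$. Moreover,

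$$
(\lambda-1)C=\max\{G_0(\lambda),\,G_\Delta(\lambda)\}.
$$

**Upper bound.** Put $\theta_i:=\max\{-v_i,0\}/\Delta\in[0,1]$. Write $u_i(t)=\alpha_i+x_i'+tv_i$ if $v_i\ge0$, and $u_i(t)=\alpha_i+x_i+(t-1)v_i$ if $v_i<0$. In both cases,

$$
u_i(t)\ge a+(1-t)\theta_i\Delta=(1-\theta_i)\,a+\theta_i\big(a+(1-t)\Delta\big).
$$

Since $\psi'$ is positive, decreasing and convex, the identity in (5) gives

$$
F''\le\sum_i v_i^2\big((1-\theta_i)G_0''+\theta_iG_\Delta''\big).
$$

By (7),

$$
F(\lambda)\le\sum_i v_i^2\big((1-\theta_i)G_0(\lambda)+\theta_iG_\Delta(\lambda)\big)\le(\lambda-1)\,C\,\|\mathbf v\|_2^2 .
$$

Hence the supremum $S$ in (6) is at most $C$.

**Lower bound.** Relabel the coordinates so that $\alpha_1=a$. For $n>0$ and $0<s\le\Delta$, take $\mathbf x=n\mathbf e_2$ and $\mathbf x'=\mathbf x+s\mathbf e_1$. Then $\mathbf v=-s\mathbf e_1$, $u_1(t)=a+(1-t)s$ and $u_0(t)\ge n$. The identity in (5) gives $F''/s^2\ge G_s''-\psi'(n)$, so by (7),

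$$
(\lambda-1)S\ge\frac{F(\lambda)}{s^2}\ge G_s(\lambda)-\tfrac12\lambda(\lambda-1)\psi'(n).
$$

Letting $n\to\infty$ gives $(\lambda-1)S\ge G_s(\lambda)$ for every $s\in(0,\Delta]$, and in particular for $s=\Delta$.

Finally, $G_s''\ge\psi'(a+s)$ on $[0,\lambda]$, so (7) gives $G_s(\lambda)\ge\frac12\lambda(\lambda-1)\psi'(a+s)$. Letting $s\to0$ yields $(\lambda-1)S\ge G_0(\lambda)$. Therefore $S\ge C$. ∎
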